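\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{\LARGE\bf Memoryless Output-Feedback Stabilization of LPV Systems\\
with Time-Varying Input Delays Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For linear parameter-varying (LPV) systems with input delay, integral quadratic constraints give convex synthesis conditions when the controller contains a copy of the delay (exact memory), and bilinear conditions when it does not (memoryless control). This paper shows that the difficulty lies in the memoryless problem itself. No algorithm decides whether a continuous-time LPV plant with one unmeasured time-varying input delay can be exponentially stabilized by a causal deterministic output feedback, where nonlinear controllers are allowed. This holds within one family of plants of fixed order, with a compact non-convex parameter set and symmetric rate bounds, although a single linear exact-memory controller stabilizes the whole family. The best memoryless decay rate cannot be computed to a certain fixed accuracy, and the memoryless delay margin of LPV plants cannot be approximated within any constant factor. When one scheduling parameter moves at constant speed, undecidability also holds for linear time-varying controllers.
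\end{abstract}

\section{Introduction}

Input delays caused by communication, computation or transport often vary in time, and the controller may not know their current value. Design methods are commonly based on Lyapunov--Krasovskii functionals \cite{BSL} or on uncertainty descriptions of the delay \cite{KR,TTSP}, such as integral quadratic constraints (IQCs) \cite{MR}. These methods give sufficient conditions. For time-invariant plants and controllers there are also bounds on the largest delay that can be tolerated \cite{MM,QZC}.

In the IQC approach, knowledge of the delay changes the form of the synthesis problem. Yuan and Wu \cite{YW} used an exact-memory controller, which passes its own output through a copy of the delay. Wu \cite{Wu} extended this design to LPV plants and obtained linear matrix inequalities (LMIs). Without the copy he obtained bilinear matrix inequalities (BMIs), and he described the memoryless problem as inherently non-convex. A BMI, however, comes from one particular certificate. Better multipliers, other Lyapunov functions or a larger class of controllers might still give an exact test, or at least one with bounded conservatism.

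Known complexity results do not exclude this. BMI feasibility is NP-hard \cite{TO}, and so is static output-feedback stabilization \cite{Lof,ACNT}, but both are decidable. Boundedness of a given switched linear system is undecidable in discrete time \cite{BT}, including systems with switched delays \cite{JDD}, and a continuous-time counterpart appeared recently \cite{CT}. These are analysis problems at the boundary of stability, and in \cite{BT,JDD} the growth rate can still be computed to any accuracy. The results closest to ours concern a controller that chooses the switching signal. There, stabilizability is undecidable and the best rate cannot be approximated \cite{TB,JM}. In that problem the controller is given a finite, hence non-convex, set of actions. In ours the input is unconstrained and enters linearly.

We show that an unmeasured delay can force such a finite choice on every controller. The main contributions are as follows.
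\begin{itemize}
\item Memoryless stabilizability by causal deterministic controllers is undecidable for LPV plants with a compact non-convex parameter set and symmetric rate bounds. This holds for every positive delay bound and every positive bound on the delay rate.
\item The result has gaps in both decay rate and delay size. No algorithm separates plants that admit a fixed decay rate for all delays up to $\bar\tau$ from plants on which delays up to $\epsilon\bar\tau$ force a fixed growth rate. Here $\epsilon>0$ may be prescribed arbitrarily.
\item One linear exact-memory controller stabilizes all plants in the constructed family. The obstruction is therefore the missing delay information.
\end{itemize}

We use the standard matrix encoding of Post's correspondence problem, together with a rank-one reset matrix \cite{Pat,CHHN}. We also use a rotating change of coordinates, as in the example of Markus and Yamabe \cite{MY}. Partial observation is a known source of undecidability in games \cite{DDGRT}. The two new ingredients are a test that uses the hidden delay to penalize mixtures of actions, and a mechanism that lets the controller stabilize the plant whenever the parameter moves too irregularly for the encoded computation to run.

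{\bf Notation}. $|\cdot|$ is the maximum norm or its induced matrix norm, and $|\cdot|_1$ is the sum norm. We write $z^{\otimes2}=z\otimes z$. The last unit vector of $\mathbf R^{10}$ is $e_{10}$. The set of finite words over $\Sigma$ is $\Sigma^*$, and $|\mathsf w|$ is the length of a word.

Section 2 formulates the problem. Section 3 states and proves the results. Section 4 illustrates the source of non-convexity, and Section 5 concludes.

\section{Problem Formulation}

We consider the plant of \cite{Wu} without its disturbance and performance channels:
\begin{equation}\label{plant}
\dot x_p=A_p(\rho)x_p+B_p(\rho)v,\qquad y=C_p(\rho)x_p,\qquad v(t)=u(t-\tau(t)),
\end{equation}
with $u(t)=0$ for $t<0$. The parameter $\rho$ is measured. Its admissible trajectories are the Lipschitz curves in a compact set $\mathcal P$ with $|\dot\rho_i|\le1$ almost everywhere. Other symmetric rate bounds are obtained by scaling $\mathcal P$. Let $\mathcal T_{\bar\tau}$ be the set of measurable delays with values in $[0,\bar\tau]$, and let $\mathcal T_{\bar\tau,r}$ be the subset with Lipschitz constant at most $r$.

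\begin{definition}
A \emph{memoryless controller} is a deterministic rule that computes $u(t)$ from $y$ and $\rho$ on $[0,t]$. An \emph{exact-memory controller} may also use $u-v$ on $[0,t]$. In both cases the closed loop must have a unique solution on every finite interval, with $u$ Borel and locally bounded.
\end{definition}

As in \cite{Wu}, ``memoryless'' refers only to the absence of the delay loop. Such a controller may be nonlinear, time-varying or infinite-dimensional, and it may try to estimate the delay.

\begin{definition}
For $\alpha>0$, a controller \emph{$\alpha$-stabilizes} (\ref{plant}) for a delay set $\mathcal T$ if there is a constant $C$ such that
\[
|x_p(t)|+|u(t)|\le Ce^{-\alpha t}|x_p(0)|
\]
for all $t\ge0$, all initial states, all admissible $\rho$ and all $\tau\in\mathcal T$. The \emph{memoryless delay margin} at rate $r$ is the supremum of those $\bar\tau$ for which some memoryless controller $\alpha$-stabilizes the plant for $\mathcal T_{\bar\tau,r}$, for some $\alpha>0$.
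\end{definition}

We need one result from computability theory. It is the reduction to the modified Post correspondence problem in \cite[Section 8.5]{HU}, applied to a fixed universal Turing machine. In that reduction only the initial pair of words depends on the input of the machine.

\begin{lemma}[\cite{HU}]\label{pcp}
There are finite alphabets $\mathcal I,\Sigma$ and morphisms $\mathsf F,\mathsf G:\mathcal I^*\to\Sigma^*$ for which the following is undecidable: given $\mathsf s\in\Sigma^*$, is there $\mathsf w\in\mathcal I^*$ with $\mathsf F(\mathsf w)=\mathsf s\,\mathsf G(\mathsf w)$?
\end{lemma}

We fix these data and call $\mathsf s$ \emph{solvable} when such a $\mathsf w$ exists.

\section{Undecidability of Output Feedback Control Synthesis}

\begin{theorem}\label{main}
Let $\bar\tau>0$, $r>0$ and $0<\epsilon\le1$. There exist $\alpha>0$, a compact set $\mathcal P\subset\mathbf R^3$, a family of plants (\ref{plant}) indexed by $\mu\in[0,1]^2$, and a computable map $\mathsf s\mapsto\mu(\mathsf s)\in[0,1]^2\cap\mathbf Q^2$ with the following properties. The plants have a common order and two inputs. Their matrices are Lipschitz in $\rho$ and polynomial in $\mu$, and every frozen matrix $A_p(\rho)$ is Hurwitz. Moreover:
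\begin{itemize}
\item[(a)] One linear exact-memory controller $\alpha$-stabilizes every plant of the family for $\mathcal T_{\bar\tau}$.
\item[(b)] If $\mathsf s$ is not solvable, then for every memoryless controller the plant $\mu(\mathsf s)$ has an admissible closed-loop trajectory with $\tau\in\mathcal T_{\epsilon\bar\tau,r}$ and $\limsup_{t\to\infty}e^{-\alpha t}|x_p(t)|=\infty$.
\item[(c)] If $\mathsf s$ is solvable, then some memoryless controller $\alpha$-stabilizes the plant $\mu(\mathsf s)$ for $\mathcal T_{\bar\tau}$.
\end{itemize}
\end{theorem}

For rational $\bar\tau$ the plant matrices are piecewise elementary functions with a finite description. Only the two rational numbers $\mu(\mathsf s)$ depend on the instance.

The proof occupies Sections 3.1--3.5. After scaling time and $\rho$, we may assume $\bar\tau=1$.

\subsection{A Family of Matrices}

Write vectors of $\mathbf R^{10}$ as $(z,p)\in\mathbf R^9\times\mathbf R$, and let $\mathcal K=\{(z,p):|z|\le p\}$.

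\begin{lemma}\label{mat}
There are a finite set $\mathcal A$, matrices $A_\sigma\in\mathbf R^{10\times10}$, $\sigma\in\mathcal A$, that are polynomial in $\mu$ and include $A_{\rm id}=\frac32I$, and a computable map $\mathsf s\mapsto\mu(\mathsf s)$, such that the following hold at $\mu=\mu(\mathsf s)$.
\begin{itemize}
\item[(i)] If $\mathsf s$ is solvable, some product $\Pi$ of the $A_\sigma$ satisfies $\Pi^2=0$.
\item[(ii)] Otherwise there is $X_0$ such that every sequence with $X_{j+1}\in A_{\sigma_j}X_j+\mathcal K$ satisfies $|X_j|\ge\frac12(\frac32)^j$.
\end{itemize}
\end{lemma}

\begin{proof}
Identify $\Sigma$ with $\{1,\dots,k\}$. Put $B=2k+1$, $\langle\mathsf x\rangle=\sum_i\mathsf x_iB^{-i}$ and $l=\max_{\sigma\in\mathcal I}|\mathsf F(\sigma)|$. Define
\[
n(\mathsf w)=\big(\langle\mathsf F(\mathsf w)\rangle-\langle\mathsf s\mathsf G(\mathsf w)\rangle,\ B^{-|\mathsf F(\mathsf w)|},\ B^{-|\mathsf s\mathsf G(\mathsf w)|}\big)^T.
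\]
Then $n(\emptyset)=(-\mu_1,1,\mu_2)^T$ with $\mu(\mathsf s)=(\langle\mathsf s\rangle,B^{-|\mathsf s|})$. Also $n(\mathsf w\sigma)=N_\sigma n(\mathsf w)$, where
\[
N_\sigma=\begin{bmatrix}1&\langle\mathsf F(\sigma)\rangle&-\langle\mathsf G(\sigma)\rangle\\0&B^{-|\mathsf F(\sigma)|}&0\\0&0&B^{-|\mathsf G(\sigma)|}\end{bmatrix}.
\]
If $\mathsf F(\mathsf w)\ne\mathsf s\mathsf G(\mathsf w)$, these words, padded with zeros, first differ at a position $i\le l|\mathsf w|+1$. Their values then differ by at least $B^{-i}/2$. Hence the first entry of $z(\mathsf w)=(2B^{l|\mathsf w|+1}n(\mathsf w))^{\otimes2}$ is zero when $\mathsf w$ is a solution, and is at least one otherwise. We have $z(\mathsf w\sigma)=T_\sigma z(\mathsf w)$ with $T_\sigma=(B^lN_\sigma)^{\otimes2}$.

Let $\mathcal A=\mathcal I\cup\{{\rm id},{\rm res}\}$, $X_0=(z(\emptyset),0)$, and
\[
A_\sigma=\tfrac32\,{\rm diag}(T_\sigma,|T_\sigma|)\quad(\sigma\in\mathcal I),\qquad A_{\rm res}(z,p)=\tfrac32(z_1+p)X_0.
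\]
For a solution $\sigma_1\cdots\sigma_m$, the product $\Pi=A_{\sigma_m}\cdots A_{\sigma_1}A_{\rm res}$ satisfies $A_{\rm res}\Pi=0$. This proves (i).

All the matrices except $A_{\rm res}$ preserve $\mathcal K$, and $z_1+p\ge0$ on $\mathcal K$. If there is no solution, induction therefore gives $X_j\in\gamma_j(z(\mathsf w_j),0)+\mathcal K$ for some word $\mathsf w_j$ and some $\gamma_j\ge(3/2)^j$. Thus $z_1+p\ge\gamma_j$ at $X_j$, which proves (ii).
\end{proof}

\subsection{Construction of the Plant}

The plant will ask the controller to split a vector $X$ as $\sum_\sigma a_\sigma$, and will replace $X$ by $\sum_\sigma A_\sigma a_\sigma$. It will penalize a wrong sum, and also the use of more than one $\sigma$.

The construction has four rational constants, chosen in the following order. The weight $M\ge1$ is fixed by (\ref{M}). Next, $\eta\in(0,1/8]$ is taken small enough for Lemma \ref{track}. Finally, $\beta>0$ and $K$ satisfy
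\[
e^{2\beta}\le1+\eta,\qquad e^{2\beta T}\le\tfrac32,\qquad K\ge\max\{1,8\omega^2/\beta\},
\]
where $T$ is defined below and $\omega=\pi/T$. We set $\alpha=\beta/2$. Constants denoted by $C$ are independent of $\eta,\beta,K$ and $\mu$. Constants denoted by $C'$ may depend on all data of the instance. Neither depends on the initial state, $\rho$ or $\tau$.

\paragraph{Parameter set.}
Let $\mathcal P$ be the boundary of the square $[0,T/2]^2$, times $[-1,1]$. Let $\theta(t)\in\mathbf R$ be the continuously lifted arc length of $(\rho_1,\rho_2)$ along the square. The rate bounds are then $|\dot\theta|\le1$ and $|\dot\rho_3|\le1$. We call $\ell=1-\dot\theta\in[0,2]$ the \emph{lag rate}. The interval $[jT,(j+1)T]$ of values of $\theta$ is \emph{module $j$}.

\paragraph{State.}
The state consists of $\zeta\in\mathbf R^2$ and the following variables, whose scalar entries we call \emph{registers}:
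\begin{itemize}
\item two \emph{banks} $a^0,a^1$, each with one block $a_\sigma\in\mathbf R^{10}$ for every $\sigma\in\mathcal A$;
\item a vector $g$, with one scalar block $g_d$ for every $d\in\{-1,0,1\}^{10}$;
\item vectors $b,h$, with entries $b_w,h_w$ for every entry $w$ of a bank or of $g$ (the two banks share these);
\item a vector $\hat h$, with one entry for every $\sigma$ and every $d$, and scalars $q^0,q^1,\hat c$.
\end{itemize}
Let $H$ be the vector of the sums of $h_w$ over each block. Let $Y\in\mathbf R^2$ consist of the sum of $h_w$ over all bank entries and the sum over all entries of $g$.

In module $j$ we write $a,q$ for $a^j,q^j$ and $a^-,q^-$ for $a^{j-1},q^{j-1}$, with superscripts modulo 2. We call $a$ the new bank and $a^-$ the old bank. Define
\begin{equation}\label{XE}
X=\sum_\sigma A_\sigma a^-_\sigma+Mq^-e_{10},\qquad
E=\Big(\sum_\sigma a_\sigma-X-\sum_dg_dd,\ \ \sum_dg_d-\hat c,\ \ b,\ \ \hat h-H\Big).
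\end{equation}

\paragraph{Gates and slots.}
A module is divided into \emph{slots} of length $\Delta=10+\lceil1/r\rceil$, with local coordinate $s\in[0,\Delta]$. Let $k_1$ be the triangular function of unit integral on $[2,3]$, and put
\[
k_2(s)=k_1(s-4),\qquad k_3(s)=\frac14\int_0^s(k_1-k_2).
\]
All three weights are nonnegative, have unit integral and vanish outside $[2,7]$.

A register $w$ obeys $\dot w=-\beta w$ unless a gate acts on it. A \emph{gate} with target $z$, weight $k$ and residual $\eta$ replaces this equation by
\begin{equation}\label{gate}
\dot w=-\beta w+f(s)(z-w),\qquad f(s)=\frac{(1-\eta)k(s)}{\eta+(1-\eta)\int_0^sk}.
\end{equation}
Unless stated otherwise, the weight is $k_2$ and the residual is $\eta$. In module $j$ put $\tilde v=e^{-\beta(\theta-jT)}v_1$. Three kinds of slot are used repeatedly.
\begin{itemize}
\item A \emph{write slot} for $w$ has a gate on $w$ with target $\tilde v$.
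\item An \emph{audit slot} for $w$ has gates on $b_w,w,h_w$ with target $\tilde v$ and weights $k_1,k_2,k_3$, respectively.
\item A \emph{check slot} for a scalar $z$ has a gate on $q$ with target $\rho_3z$ and residual $1/2$.
\end{itemize}
A module consists of the following stages, in order of increasing $\theta$.
\begin{enumerate}
\item One \emph{latch slot}, with a gate on $\hat c$ whose target is the variable $c$ defined below.
\item A write slot for each entry of $(a,g,b)$.
\item A check slot for each entry of $(a,g,b)$.
\item One slot with gates of target $0$ on all entries of $(a,g,b)$.
\item An audit slot for each entry of $(a,g)$.
\item One slot without gates, in which $Y$ is measured.
\item A write slot for each entry of $\hat h$.
\item A check slot for each entry of $E$.
\item A write slot for each entry of $(a^-,g,b,\hat h)$.
\end{enumerate}
This list determines $T$ and the number $N$ of check slots in a module. Stages 4 and 9 will protect the controller when $\theta$ moves backward.

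The output has two parts. The first is $\phi(\theta)x_p$, where $\phi$ is piecewise linear, equals $1$ on the closed latch slots and vanishes at distance at least $1$ from them. The second is $k_2(s)Y$ in stage 6 and zero elsewhere.

\paragraph{Credit.}
Let $Q$ be the rotation through the angle $\omega\theta$. Set $(c,\psi)^T=Q\zeta$ and
\[
\dot\zeta=Q^T\begin{bmatrix}-\beta&\omega\\ \omega&-\beta-K\end{bmatrix}Q\zeta+Q^T\begin{bmatrix}0\\1\end{bmatrix}v_2.
\]
We call $c$ the \emph{credit}, because by (\ref{XE}) its copy $\hat c$ lets the controller alter $X$ without a penalty.

All coefficients are Lipschitz and $2T$-periodic in $\theta$, so they define a plant (\ref{plant}) on $\mathcal P$. No target depends on a register that is gated in the same slot. Each frozen matrix is therefore block triangular. Its scalar diagonal blocks are at most $-\beta$, and its $\zeta$ block is negative definite. Hence it is Hurwitz.

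\paragraph{Scaled variables.}
From now on, all registers, all targets, and $c,\psi$ are multiplied by $e^{\beta t}$ and keep their names. The symbols $x_p,u,v$ remain unscaled. A register is now constant outside its gates. Inside a gate it stays in the convex hull of its initial value and its past targets. Since $|\dot\theta|\le1$, a complete crossing of the gate in either direction gives $\int f\,dt\ge\ln(1/\eta)$. The initial value then has weight at most $\eta$. When $\dot\theta=1$, the result is exactly
\begin{equation}\label{exact}
w^+=\eta w+(1-\eta)\int k(s)z(s)\,ds.
\end{equation}

The credit equations become
\begin{equation}\label{credit}
\dot c=\omega\ell\psi,\qquad \dot\psi=\omega(2-\ell)c-K\psi+e^{\beta t}v_2.
\end{equation}
This is a positive system, and $c$ is constant when $\dot\theta=1$. The function $V=|c|+(2\omega/K)|\psi|$ satisfies
\begin{equation}\label{V}
\dot V\le\tfrac\beta2V+\tfrac{2\omega}{K}e^{\beta t}|v_2|.
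\end{equation}

\subsection{Exact-Memory Control}

We begin with conventions and a lemma that serve both stabilizing controllers.

Both controllers use $u=0$ until the first time $t_0$ at which $\theta\in T\mathbf Z$. Until then $\theta$ stays in one module. There, $q$ is driven by the other registers, $\hat c$ is driven by $c$, and all other targets are zero. By (\ref{V}), the scaled state is at most $C'e^{\beta t/2}|x_p(0)|$ up to time $t_0$. This settles the case $t_0=\infty$.

Otherwise, let $R$ be the largest absolute value of the registers, $c$ and $\psi$ at $t_0$. The controller can read $R$ from $y$, and we may assume $R>0$. It suffices to bound the scaled state and input by a constant times $Re^{\beta(t-t_0)/2}$.

Fix a continuous $\chi:[0,\Delta]\to[0,1]$ that equals $1$ on $[5,8]$ and vanishes outside $[4,9]$. To \emph{use level $U$} in a slot of module $j$ means to apply
\[
u_1(t)=e^{-\beta(t-\theta(t)+jT)}\chi(s(t))\,U
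\]
while $\theta$ is in that slot. Unspecified levels are zero. On $2\le s\le7$, the scaled target $\tilde v$ then equals
\begin{equation}\label{level}
\lambda(t)\,\chi\big(s(t-\tau(t))\big)\,U,\qquad
\lambda(t)=\exp\Big(\beta\int_{t-\tau(t)}^t\ell\Big)\in[1,1+\eta].
\end{equation}
Since $|\theta(t)-\theta(t-\tau(t))|\le1$, the written register has target $\lambda U$ for every delay in $\mathcal T_1$. In an audit slot, $b_w$ has target $0$, and $h_w$ has a target between $0$ and $\lambda U$.

Let $\Gamma(t)$ be positive and nondecreasing. We shall maintain the bounds
\begin{equation}\label{inv}
|\hat c|\le\Gamma,\qquad |(a^0,a^1,g,b,h)|\le3\Gamma,\qquad |\hat h|\le60\Gamma,\qquad M|(q^0,q^1)|\le\Gamma/8.
\end{equation}
We say that $w$ is \emph{settled at} $w^\circ$ if $|w-w^\circ|\le120\eta\Gamma$.

A \emph{visit} is a time interval that starts at an endpoint of a module, continues in its interior, and ends when $\theta$ next reaches an endpoint, if it does. We also allow a visit to start in the latch slot, and count that as a start from the left endpoint. The bank \emph{carried} at the point $jT$ is $a^{j-1}$. It is the new bank of the module on the left and the old bank of the module on the right.

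A \emph{plan} for a visit assigns values to $a,a^-,g$, the value $0$ to $b$, and the current value of $H$ to $\hat h$, in such a way that $E=0$. The planned values of $a$ and $g$ may change only in the latch slot. Those of $a^-$, and of the bank carried at the start, must be constant. To \emph{follow} the plan means to use level $0$ in stage 2 and the planned values as levels in stages 5, 7 and 9.

\begin{lemma}\label{track}
The following holds if $\eta$ is small enough. Suppose that $|c|\le\Gamma$ during a visit, and that the controller follows a plan whose values for $a,a^-,g$ are bounded by $2\Gamma$ outside the latch slot. Suppose also that, at the start, (\ref{inv}) holds and the carried bank is settled at its planned value. Then (\ref{inv}) holds throughout the visit. If the visit ends, the bank carried at its final point is settled at its planned value.
\end{lemma}

\begin{proof}
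The first three bounds in (\ref{inv}) persist because the targets satisfy them. Here we use $|H|\le30\Gamma$.

Consider a gate with target $\lambda w^\circ$, where $w^\circ$ is constant and $|w^\circ|\le30\Gamma$. A complete crossing leaves an error of at most $\eta(60+30)\Gamma+30\eta\Gamma$. It therefore settles $w$ at $w^\circ$. Any further action of gates with the same $w^\circ$ keeps it settled.

Suppose that $\theta$ is in stage 3. For each entry of $(a,g,b)$, the nearest gates on the two sides are in stages 2 and 4, and both have target zero. The visit started outside the interval between these gates, so $\theta$ last entered that interval by crossing one of them completely. Thus these entries are settled at zero.

Suppose that $\theta$ is in stage 8. The same argument applies to $g$ and $b$, using stages 5 and 9. It applies to $\hat h$, using stages 7 and 9, because $H$ changes only in stage 5. The old bank is gated only in stage 9. Either it was settled at the start, or the visit came from the right and crossed stage 9. An entry of the new bank is settled whenever $\theta$ is to the right of its audit slot. Indeed, either it was settled at the start and $\theta$ has never passed to the left of its audit gate, or $\theta$ has crossed that gate since it was last on the left.

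Since $E=0$ at the planned values, every check target is bounded by $C\eta\Gamma$. Choosing $C\eta\le1/(8M)$ preserves the last bound in (\ref{inv}). The statements just proved about the two banks also give the final assertion.
\end{proof}

Only finitely many visits reach a gate in a bounded time, and the other visits change no register. We may therefore apply the lemma inductively.

\begin{proof}[Proof of Theorem \ref{main}(a)]
Set $u_2=0$. In every visit follow the plan
\[
a=a^-=0,\qquad g_{e_{10}}=-Mq^-,\qquad g_0=\hat c+Mq^-,
\]
with all other $g_d$ zero. The controller reads the state in the latch slots. Elsewhere in the visit, $q^-$ and $\hat c$ are constant. It knows $v$, so it obtains $h$, and hence $H$, by integrating (\ref{gate}). For each parameter trajectory this rule is linear in the measured signals, and it does not involve $\mu$.

Take $\Gamma(t)=C'Re^{\beta(t-t_0)/2}$. For large $C'$, (\ref{V}) gives $|c|\le\Gamma$, and at $t_0$ the bounds (\ref{inv}) hold with both banks settled at zero. Lemma \ref{track} now gives the required estimate.
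\end{proof}

\subsection{Memoryless Control: Unsolvable Instances}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Fix a memoryless controller and take $\theta(t)=t$. Start with $a^-_{\rm id}=\frac23X_0$ and all other state entries zero. By (\ref{credit}), $c=\hat c=0$ for all time. Let $X_j$ be the value of $X$ in stages 1--8 of module $j$, where it is constant. We choose $\tau$ and $\rho_3$ module by module so that $q^0,q^1\ge0$ and
\begin{equation}\label{forced}
X_{j+1}\in A_{\sigma_j}X_j+\mathcal K\quad\text{for some }\sigma_j\in\mathcal A.
\end{equation}

In the audit slot for $w$, hold the delay at a value $\tau_w\in[0,\epsilon]$ on $2\le s\le7$. Use zero delay on that part of every other slot, and interpolate linearly. The gaps have length $\Delta-5\ge1/r$, so $\tau\in\mathcal T_{\epsilon,r}$.

In each check slot, set $\rho_3$ to the sign of the checked quantity. Make this change after the preceding gate has ended, and keep $\rho_3$ constant at all other times. By (\ref{exact}), checking $z$ replaces $q$ by $(q+|z|)/2$. Let $Z=|(a,g,b)|_1$ in stage 3. After stage 8 we have
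\begin{equation}\label{q}
q\ge2^{-N}(Z+|E|_1).
\end{equation}

It remains to choose the vector $\boldsymbol\tau=(\tau_w)$. During stage 5, $y=0$ and $\rho$ does not depend on $\boldsymbol\tau$. Hence $u$ does not depend on it either. After that stage, $w$, $b_w$ and $h_w$ are continuous functions of $\tau_w$ alone. Moreover, $h_w$ is a constant plus a translate of $k_3$ integrated against a fixed bounded function. It is therefore continuously differentiable. From $4k_3'=k_1-k_2$ and (\ref{exact}),
\begin{equation}\label{deriv}
4h_w'(\tau_w)=\big(b_w(\tau_w)-\eta^2b_w^{(3)}\big)-\big(w(\tau_w)-\eta^2w^{(3)}\big),
\end{equation}
where the superscript denotes the value in stage 3.

Let $E_0$ consist of the first three groups of entries of $E$, and put $D=Z+\max_{\boldsymbol\tau}|E_0|$. Each audited entry $w$ occurs with coefficient one in an entry of $E_0$. Varying $\tau_w$ alone shows that the oscillation of $w$ is at most $2D$. Equation (\ref{deriv}) gives $|4h_w'+w|\le D$.

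Define the size of a block as the largest absolute value of its entries over all $\boldsymbol\tau$. Take the second largest block size in $a$ and the second largest in $g$, and let $m$ be the larger of the two. We claim that some $\boldsymbol\tau$ gives
\begin{equation}\label{pen}
Z+|E|_1\ge\epsilon(D+m)/10.
\end{equation}

If $m\le6D$, a maximizer of $|E_0|$ suffices. Suppose that $m>6D$. Then there are two entries in different blocks, both in $a$ or both in $g$, with $|w|\ge m-2D$ on all of $[0,\epsilon]$. For each of them $|h_w'|\ge m/8$, so the range of $h_w$ is an interval of length at least $\epsilon m/8$.

We can thus choose two vectors $\boldsymbol\tau$ that differ only in these two entries, such that one $h_w$ increases by $\epsilon m/8$ and the other decreases by the same amount. They produce the same $Y$. The controller has the same information through the last gate of stage 7, and so writes the same $\hat h$. The two values of $H$ are at distance $\epsilon m/4$ in the sum norm. For one of them, $|\hat h-H|_1\ge\epsilon m/8$. This proves (\ref{pen}).

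Use this $\boldsymbol\tau$. All but one of the $g_d$ are bounded by $m$, and their sum is bounded by $D$. All blocks of $a$ except one, say $a_{\sigma_j}$, are bounded by $m$. The first group of entries of $E$ therefore gives
\[
\Big|\sum_\sigma A_\sigma a_\sigma-A_{\sigma_j}X_j\Big|\le C_0(D+m).
\]
Here $C_0$ depends only on the numbers of blocks and on $\max_{\sigma,\mu}|A_\sigma|$. We fix
\begin{equation}\label{M}
M\ge20\cdot2^NC_0/\epsilon.
\end{equation}
By (\ref{q}) and (\ref{pen}), $Mq\ge2C_0(D+m)$. Since $X_{j+1}=\sum_\sigma A_\sigma a_\sigma+Mqe_{10}$, relation (\ref{forced}) follows.

Lemma \ref{mat}(ii) now gives $|x_p(jT)|\ge C^{-1}(3/2)^je^{-\beta jT}\ge C^{-1}e^{\beta jT}$.
\end{proof}

\subsection{Memoryless Control: Solvable Instances}

The controller must now handle every parameter trajectory, including those that stop or reverse. While $\dot\theta$ stays close to one, it applies the nilpotent product of Lemma \ref{mat}. A departure large enough to spoil this computation creates enough credit to keep the registers bounded in another way.

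In both cases it uses the following observation. Suppose that, during a visit, nonzero audit levels occur in only one block of $a$ and one block of $g$. All other $h_w$ have target zero, so they can be computed from their initial readings and the history of $\theta$. The measurement $Y$ then determines the two remaining entries of $H$. Every path from stage 5 to stages 7--9 crosses stage 6. Hence a memoryless controller knows $H$ whenever it needs it.

\begin{proof}[Proof of Theorem \ref{main}(c)]
We use two large constants, first $L$ and then $\kappa$. They depend on the instance. In this proof $C'$ is independent of both.

\medskip\noindent{\bf Step 1: Accumulating credit.}
Apply $u_2(t)=\kappa Re^{-\beta t}$ for all $t\ge t_0$, and put $t_1=t_0+2$. No gate acts on $[t_0,t_1]$. On this interval the free response of (\ref{credit}) is bounded by $C'R$. The forced response is nonnegative, and its $\psi$ component at $t_1$ is at least $\kappa R/(2K)$. For large $\kappa$, the state at $t_1$ therefore lies in the set
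\[
c\ge-C'R,\qquad \psi\ge\kappa R/(4K).
\]
This set is invariant. Indeed, $\dot c\ge0$ in it, and $\dot\psi\ge-2\omega C'R+3\kappa R/4>0$ on its boundary $\psi=\kappa R/(4K)$. Thus, for $t\ge t_1$,
\begin{equation}\label{mono}
c\ge-C'R,\qquad \dot c\ge\frac{\omega\kappa R}{4K}\,\ell\ge0.
\end{equation}

Let $t_f$ be the first $t\ge t_1$ with $\int_{\max\{t_1,t-2T\}}^t\ell=1/L$. Let $t_s$ be the first $t\ge t_1$ at which $\theta$ is in a closed latch slot and $c\ge LR$. Either time may be infinite, and the controller can detect both. For large $L$ we have $|\hat c|\le LR$ up to $t_s$, because $\hat c$ moves toward $c$ only in latch slots.

\medskip\noindent{\bf Step 2: Applying the nilpotent product.}
Let $(\sigma_j)$ repeat the factors of $\Pi$ periodically, in their order of application. Until $\min\{t_f,t_s\}$, use the following levels in each module $j$ to the right of $\theta(t_0)$. Register values are those last read in its latch slot.
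\begin{itemize}
\item In stage 2, use $-\eta w/(1-\eta)$ for each entry $w$.
\item In stage 5, use $X/(1-\eta)$ for the block $a_{\sigma_j}$, use $\hat c/(1-\eta)$ for $g_0$, and use zero for the other blocks.
\item In stage 7, use $(H-\eta\hat h)/(1-\eta)$, with the current $H$.
\end{itemize}
When $\dot\theta=1$, formulas (\ref{exact}) and (\ref{level}) show that all check targets vanish, whatever the delay.

On $[t_1,t_f)$, $\theta$ never retreats by more than $1/L$. It therefore passes the slots in order, and the integral of $\ell$ over each module, counted from $t_1$, is at most $1/L$.

Assume that a module starts with $|X|\le LR$ and with (\ref{inv}) true for $\Gamma=LR$. Since $\eta\le1/8$, the levels above preserve the first three bounds of (\ref{inv}). At each gate, $\int f\,dt$ differs from its value at unit speed by $\int f\ell\,dt\le C'/L$. Also $|\lambda-1|\le C'/L$. The values written to $a,g,b,\hat h$ consequently miss their aims by at most $C'R$, and all check targets are at most $C'R$.

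Let $X_j,q_j$ be the values of $X,q^-$ at the start of module $j$. We obtain
\[
|X_{j+1}-A_{\sigma_j}X_j|\le M|q_{j+1}|+C'R,\qquad |q_{j+1}|\le\tfrac12|q_{j-1}|+C'R,
\]
where, in the first module, $q_{j-1}$ means the initial value of $q$. The second inequality bounds $|q_j|$ by $C'R$. Since $\Pi^2=0$, every product of the $A_{\sigma_j}$ over three periods is zero. The first inequality then bounds $|X_j|$ by $C'R$, uniformly in $j$. Both banks obey a bound of the same form at the module boundaries.

Fix $L$ large enough that these bounds imply $|X_j|\le LR$ and the last inequality of (\ref{inv}), and that both banks are settled at zero for $\Gamma=LR$. This closes the induction.

If $t_s\le t_f$ and $t_s$ is finite, only the latch gate has acted since the last module boundary. Since $c(t_s)\ge LR$, we conclude:
\begin{equation}\label{entry}
\text{at $t_s$, (\ref{inv}) holds with $\Gamma=c(t_s)$, and both banks are settled at zero.}
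\end{equation}

\medskip\noindent{\bf Step 3: Interruption.}
Suppose that $t_f<t_s$. Set $u_1=0$ on $[t_f,t_s)$. By (\ref{mono}),
\[
c(t_f)\ge\Big(\frac{\omega\kappa}{4KL}-C'\Big)R.
\]
For large $\kappa$ this exceeds $LR$. Then $\theta$ meets no latch slot on $[t_f,t_s)$, so it stays in one module. The first three bounds of (\ref{inv}) persist with $\Gamma=LR$, and $q^-$ is constant. The check targets, and hence $q$, are bounded by $CLR$.

These bounds do not involve $\kappa$. We may therefore fix $\kappa$ so large that (\ref{entry}) holds in this case too, provided $t_s$ is finite. If $t_s$ is infinite, Steps 2 and 3 bound all registers and levels by $C'LR$ for all time.

\medskip\noindent{\bf Step 4: Using the credit.}
From $t_s$ on, take $\Gamma(t)=c(t)$, which is nondecreasing by (\ref{mono}). Values of $u_1$ issued before $t_s$ have no further effect, since the gates that use $v_1$ are more than one unit away.

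The controller stores a vector $\xi\in\mathbf R^{10}$, initially zero. Its plans use only the block id of each bank. It maintains $|\xi|\le\Gamma$, with the carried bank settled at the value that has $\xi$ in this block and zero elsewhere.

In a visit from the left, put $X^\circ=\frac32\xi+Mq^-e_{10}$ and $d=-{\rm sign}\,X^\circ$, taken entrywise. Follow the plan
\[
a^-_{\rm id}=\xi,\qquad a_{\rm id}=X^\circ+\hat c\,d,\qquad g_d=\hat c.
\]
If the first visit starts in the latch slot away from the endpoint, use $d=0$ for that visit. In a visit from the right, follow the plan
\[
a_{\rm id}=\xi,\qquad a^-_{\rm id}=\tfrac23(\xi-Mq^-e_{10}),\qquad g_0=\hat c.
\]
All unlisted blocks are zero. Both plans satisfy $E=0$. Each audits only one nonzero block of $a$ and one of $g$, so a memoryless controller can follow it. At the end of a visit, replace $\xi$ by the planned id block of the bank carried there.

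It remains to bound the planned banks by $\Gamma$. For a visit from the right, the new value is at most $\frac23(1+\frac18)\Gamma$. For the exceptional first visit, $\xi=0$ and $|X^\circ|\le\Gamma/8$. For any other visit from the left, let $\Gamma_0$ be the value of $\Gamma$ at its start. Then $|X^\circ|\le\frac{13}8\Gamma_0$. Once the latch gate has been crossed,
\[
\tfrac34\Gamma_0\le(1-2\eta)\Gamma_0\le\hat c\le\Gamma.
\]
Hence
\[
|X^\circ+\hat c\,d|\le\max\{\hat c,\ \tfrac{13}8\Gamma_0-\hat c\}\le\Gamma.
\]
Lemma \ref{track} applies to every visit, so all registers and levels remain bounded by $60c(t)$.

Finally, (\ref{V}) bounds $|c|$ and $|\psi|$ by $C'\kappa Re^{\beta(t-t_0)/2}$. This gives the required estimate in every case.
\end{proof}

\subsection{Consequences for Synthesis}

\begin{corollary}\label{cor}
Fix $\bar\tau,r,\epsilon$ and the family of Theorem \ref{main}. No algorithm does any of the following for every rational $\mu\in[0,1]^2$:
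\begin{itemize}
\item[(i)] decide whether a memoryless controller exponentially stabilizes the plant for $\mathcal T_{\bar\tau,r}$;
\item[(ii)] compute, with error less than $\alpha$, the best worst-case exponential rate achievable by memoryless controllers for $\mathcal T_{\bar\tau,r}$;
\item[(iii)] distinguish a memoryless delay margin of at least $\bar\tau$ from one of at most $\epsilon\bar\tau$, when $\epsilon<1$;
\item[(iv)] produce a finite system of LMIs or BMIs with rational data that is feasible whenever the plant admits memoryless $\alpha$-stabilization for $\mathcal T_{\bar\tau}$, and whose feasibility implies memoryless exponential stabilizability for $\mathcal T_{\epsilon\bar\tau,r}$.
\end{itemize}
In particular, no algorithm approximates the memoryless delay margin of LPV plants within a constant factor.
\end{corollary}

\begin{proof}
Each of (i)--(iii) would separate cases (b) and (c) of Theorem \ref{main}, contrary to Lemma \ref{pcp}. So would (iv), because feasibility of finitely many polynomial inequalities is decidable by Tarski's theorem. An approximation within a factor $F$ would achieve (iii) for $\epsilon<F^{-2}$.
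\end{proof}

The controller in Theorem \ref{main}(c) is nonlinear. A linear one suffices when $\theta$ has constant speed, as a rotor angle may have. This is the model of \cite{Wu} with parameter $(\theta,\rho_3)\in\mathbf R\times[-1,1]$ and a first rate interval consisting of one point.

\begin{corollary}
Restrict the parameter trajectories to $\dot\theta=1$ and $|\dot\rho_3|\le1$. Then Theorem \ref{main} holds with a linear time-varying controller in (c). Corollary \ref{cor} holds for every class of memoryless controllers that contains the causal linear ones.
\end{corollary}

\begin{proof}
The proof of (b) uses only such trajectories. For (c), set $u_2=0$, so that $|c|,|\hat c|\le R$, and run Step 2 forever. Its levels are linear functions of stored samples of $y$, and its estimates apply with $\ell=0$.
\end{proof}

\section{Illustrative Example}

Two audit slots already show where convexity is lost. Take $\dot\theta=1$ and zero initial registers. Let the controller write $w_1$ and $w_2$ into different blocks of a bank, using the levels $w_i/(1-\eta)$. Suppose that the delays in the two slots are constants $\tau_1,\tau_2\in[0,\epsilon]$. By (\ref{deriv}),
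\[
h_{w_i}(\tau_i)=h_{w_i}(0)-\tfrac14w_i\tau_i.
\]
The controller measures $h_{w_1}+h_{w_2}$ and must report $h_{w_1}$. The values consistent with a measurement form an interval, whose largest possible length is $\frac\epsilon4\min\{|w_1|,|w_2|\}$. The least worst-case error is therefore
\[
\frac\epsilon8\min\{|w_1|,|w_2|\}.
\]
Without the delay loop, the actions that allow zero error form the union of the two coordinate axes. With the delay loop they fill the plane, because the controller can integrate the delayed input itself. No choice of Lyapunov function or multiplier enters this comparison.

\section{Conclusions}

For LPV plants with an unmeasured time-varying input delay, stabilizability by causal deterministic output feedback is undecidable. It remains so with fixed gaps in the decay rate and the delay size, on plants that one linear exact-memory controller stabilizes. Hence the bilinear conditions of \cite{Wu} cannot be replaced by a terminating test that is exact for this class of controllers, or that loses only a bounded factor in the delay margin.

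The construction uses a very large fixed order and a non-convex parameter set, and it concerns stabilization without disturbances. It does not settle the problem for time-invariant plants, for compact convex parameter sets, or for linear controllers under symmetric rate bounds. Nor does it show that the general exact-memory problem is decidable.

\end{document}
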